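\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Convergence of Stochastic Gradient Descent\\ with Bandwidth-based Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang and Yuan on stochastic gradient descent (SGD) with an arbitrary step size between $m/t$ and $M/t$. The proof is one telescoping sum. It starts at the first iteration and covers the three regimes of the convergence rate without a case distinction. The hypotheses are unchanged and the constants are slightly smaller. A second short argument treats step sizes between $m/t$ and $M/t^{\alpha}$. For sufficiently large $m$, it improves their rate $\mathcal{O}(1/T^{2\alpha-1})$ to the sharp rate $\mathcal{O}(1/T^{\alpha})$.
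\end{abstract}

\section{Introduction}

Let $\xi$ be a random sample with distribution $\Xi$. The problem studied here is
\[
\min_{x\in\R^d} f(x)=\E_{\xi\sim\Xi}[f(x;\xi)],
\]
where $\E[\nabla f(x;\xi)]=\nabla f(x)$ for every $x$. Starting from a fixed point $x_1$, the mini-batch form of SGD \citep{RM} computes
\begin{equation}\label{sgd}
x_{t+1}=x_t-\eta(t)g_t,\qquad g_t=\frac1b\sum_{i\in\Omega_t}\nabla f(x_t;\xi_i).
\end{equation}
The step sizes $\eta(t)>0$ are deterministic. Given the past, each of the $b$ samples in the batch $\Omega_t$ has distribution $\Xi$.

\citet{WY} proposed to prescribe only a band for the step size,
\begin{equation}\label{BD}
m\delta_1(t)\le\eta(t)\le M\delta_2(t),\qquad 0<m\le M, \tag{BD}
\end{equation}
so that non-monotonic schedules are allowed. Their main result (their Theorem~1) concerns the $1/t$-band, where $\delta_1(t)=\delta_2(t)=1/t$. For a $\mu$-strongly convex objective and a parameter $\tau\in[1,2)$, put $a=\tau\mu m$. The theorem is an explicit bound on the mean squared error. Its order is $1/T^a$ if $a<1$, $\ln(T)/T$ if $a=1$, and $1/T$ if $a>1$.

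\subsection{Theoretical Analysis of SGD by Scalar Recursions}

Such results rest on recursions of the form $r_{t+1}\le(1-a/t)r_t+C/t^2$, whose study goes back to \citet{Chung}. The textbook proof of Chung's lemma \citep[Section~2.2]{Polyak} rescales $r_t$ by a power of $t$. It treats the regimes separately and reaches asymptotic conclusions.

Explicit bounds are usually obtained by unrolling the recursion into a sum of products and estimating the products. This is the route of \citet{MB}, \citet{AS} and \citet{WY}. For $a>1$, \citet{NJLS} obtained $r_t=\mathcal{O}(1/t)$ by induction. \citet{JLMQ} proved a general non-asymptotic Chung lemma by subtracting a comparison sequence. For particular schedules with $a=2$, \citet{LSB} and \citet{Stich} used quadratic weights that make the recursion telescope.

\subsection{Motivation}

The short arguments above each cover only part of the theorem of Wang and Yuan. The full statement allows every $a>0$ and has explicit constants. It forgets the initial error at the rate $1/T^a$. It also permits early steps so large that the coefficient of $r_t$ is negative. Our aim is to prove all of this by an argument as short as the one known for $a=2$.

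\subsection{Main Contributions}

First, we prove the theorem by summing the increments of $t^a\,\E[\|x_t-x^*\|^2]$. Weighting by a power of $t$ is not a new idea, and we take it from \citet{Polyak} and \citet{LSB}. What we add is a way to carry it out exactly, for all $a>0$ at once and from $t=1$. It needs only the two elementary inequalities \eqref{weight} and \eqref{noise}. Table~\ref{tab} compares the arguments.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|p{6.1cm}|}
\hline
Source & Scope & Treatment of the recursion\\ \hline
\citet{Polyak} & $a>0$, asymptotic & rescaling, expansions, separate regimes\\
\citet{NJLS} & $a>1$, initial error $1/T$ & induction\\
\citet{Stich} & $a=2$ & telescoping sum\\
\citet{AS} & $a>1$ & unrolling, two-sided product bounds, three cases\\
\citet{JLMQ} & $a>1$, indices $t\ge a$ & comparison sequence, product bound\\ \hline
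\citet{WY} & full theorem & unrolling, two-sided harmonic bounds, cases at $a=1$ and $a=2$\\
This paper & full theorem & telescoping sum, no cases\\ \hline
\end{tabular}
\caption{Arguments for step sizes of order $1/t$}
\label{tab}
\end{table}

Second, we show that the error follows the upper boundary $M\delta_2(t)$ when that boundary decays slowly enough. This sharpens the rates in Theorems~7 and~8 of \citet{WY}, and it is not needed for the main proof. We do not revisit their other theorems.

\medskip
\noindent{\bf Organization:} Section~\ref{sec:2} contains the assumptions and the one-step estimate. Section~\ref{sec:3} treats the $1/t$-band, Section~\ref{sec:4} treats wider bands, and Section~\ref{sec:5} concludes. The proofs are in the appendices and use no outside results.

\medskip
\noindent{\bf Notation.} The norm is Euclidean, $x^*$ is the minimizer of $f$, and $\mathcal{F}_t$ is generated by the samples drawn before step $t$. We fix $\tau\in[1,2)$ and write
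\[
a=\tau\mu m,\qquad F(x)=f(x)-f(x^*),\qquad r_t=\E[\|x_t-x^*\|^2],\qquad F_t=\E[F(x_t)].
\]

\section{Preliminaries}\label{sec:2}

Our two assumptions are those of \citet{WY}.

\begin{assumption}[$\mu$-strongly convex]\label{as:1}
For some $\mu>0$ and all $x,y\in\R^d$,
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[Expected smoothness]\label{as:2}
The number $\sigma^2=\E[\|\nabla f(x^*;\xi)\|^2]$ is finite, and for some $L_f>0$ and all $x\in\R^d$,
\[
\E[\|\nabla f(x;\xi)-\nabla f(x^*;\xi)\|^2]\le 2L_fF(x).
\]
\end{assumption}

They yield the standard estimate for one step of SGD. The form with the parameter $\tau$ is due to \citet{WY}, and Appendix~A derives it from the assumptions.

\begin{lem}\label{lem:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $\chi(t)=4L_f\eta(t)^2-2(2-\tau)\eta(t)$. Then for all $t\ge1$,
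\begin{equation}\label{step}
r_{t+1}\le(1-\tau\mu\eta(t))\,r_t+2\sigma^2\eta(t)^2+\chi(t)F_t .
\end{equation}
\end{lem}

The coefficient $\chi(t)$ is positive exactly when $\eta(t)>(2-\tau)/(2L_f)$. Accordingly, let
\[
n_0=\sup\Big\{t\ge1:\eta(t)>\frac{2-\tau}{2L_f}\Big\},\qquad
\chi_{n_0}=\max_{1\le t\le n_0}\chi(t),\qquad f_{n_0}=\max_{1\le t\le n_0}F_t ,
\]
with all three equal to $0$ if the set is empty. Thus $\chi_{n_0}\ge0$, and $\chi(t)\le0$ for $t>n_0$.

\section{Non-Asymptotic Analysis of SGD in the $1/t$-band}\label{sec:3}

The step size is now subject to the conditions
\[
(A)\quad \eta(t)\ge\frac mt,\qquad\qquad (B)\quad \eta(t)\le\frac Mt .
\]
If $(B)$ holds for all $t$, then $n_0\le 2ML_f/(2-\tau)$, a bound independent of the number of iterations. The results of this section are proved in Appendix~B.

\begin{thm}\label{thm:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $T>n_0$, and suppose that $(A)$ and $(B)$ hold for $1\le t\le T$. Then
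\begin{equation}\label{main}
\E[\|x_{T+1}-x^*\|^2]\le\frac1{(T+1)^a}\left[\Delta+2\sigma^2M^2\Big(\frac94\Big)^{a}\Big(1+\int_1^Ts^{a-2}\,ds\Big)\right],
\end{equation}
where $\Delta=\|x_1-x^*\|^2+n_0\chi_{n_0}f_{n_0}(n_0+1)^a$.
\end{thm}

The three regimes appear only when the integral is evaluated. It is bounded for $a<1$, equals $\ln T$ for $a=1$, and has order $T^{a-1}$ for $a>1$. Enlarging the constants gives the original statement.

\begin{cor}[Theorem 1 of \citealp{WY}]\label{cor:1}
In the setting of Theorem~\ref{thm:1}, put $\varepsilon_1=2\sigma^2e^{a}$ and
\[
\Delta^0_{n_0}=\|x_1-x^*\|^2+n_0\chi_{n_0}f_{n_0}\exp\Big(\tau\mu\sum_{t=1}^{n_0}\eta(t)\Big).
\]
Then
\[
\E[\|x_{T+1}-x^*\|^2]\le\frac{\Delta^0_{n_0}}{(T+1)^a}+
\begin{cases}
\varepsilon_1M^2\,\dfrac{\ln T+1}{T+1}, & a=1,\\[3mm]
\dfrac{\varepsilon_1M^2}{a-1}\cdot\dfrac{(T+1)^{a-1}+a-2}{(T+1)^a}, & a\ne1.
\end{cases}
\]
\end{cor}

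\begin{rem}[Conventions]
\citet{WY} write $f_{n_0}$ as $\max_{t\le n_0}F(x_t)$, which is a random variable. Our $f_{n_0}$ is at most its expectation, and hence at most any almost sure bound on it. Corollary~\ref{cor:1} therefore covers both readings. Their theorem is printed with $\tau\in(1,2]$, while their lemmas use $\tau\in[1,2)$. Omitting $\tau=2$ loses nothing, since then $n_0=\infty$ and no $T$ qualifies.
\end{rem}

\subsection{Discussions on the Proof}

The original proof iterates \eqref{step} first and uses the band afterwards. It must then estimate $\exp(-\tau\mu\sum_{u=t+1}^T\eta(u))$ for every $t$, which it does with upper and lower bounds on harmonic numbers.

We use the band within a single step. Condition $(A)$ implies that the contraction at step $t$ pays for raising the weight from $t^a$ to $(t+1)^a$. The weighted inequalities are then added, so the sign of $1-\tau\mu\eta(t)$ plays no role.

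The noise contributes terms $(t+1)^a/t^2$. The usual integral test would ask whether $s^{a-2}$ increases or decreases. We avoid this by writing $1/t^2$ exactly as an integral of $1/s^2$. After that, only the monotonicity of $s^a$ is used, and it holds for every $a>0$.

\section{Convergence Analysis for Boundaries of Different Orders}\label{sec:4}

For a wide band, the estimate $\eta(t)^2\le M^2\delta_2(t)^2$ is wasteful, because a long step also contracts more. Using $\eta(t)^2\le M\delta_2(t)\eta(t)$ instead keeps noise and contraction proportional. We combine this observation with the subtraction of a comparison sequence, the device of \citet[Theorem~2.1]{JLMQ}. The proofs for this section are in Appendix~C.

\begin{thm}\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let \eqref{BD} hold for all $t\ge1$ with positive $\delta_1,\delta_2$. Suppose that for some $\alpha\in[0,a)$,
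\begin{equation}\label{slow}
\delta_2(t+1)\ge(1-\alpha\delta_1(t))\,\delta_2(t)\qquad\text{for all }t\ge1 .
\end{equation}
Then for $T>n_0$,
\[
\E[\|x_{T+1}-x^*\|^2]\le r_{n_0+1}\exp\Big(-\tau\mu\sum_{t=n_0+1}^T\eta(t)\Big)+\frac{2\sigma^2mM}{a-\alpha}\,\delta_2(T+1).
\]
\end{thm}

\begin{cor}\label{cor:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item If $m/t\le\eta(t)\le M/t^\alpha$ for all $t$, where $\alpha\in(0,1]$ and $a>\alpha$, then $r_{T+1}=\mathcal{O}(1/T^\alpha)$. This order cannot be improved.
\item If $m/(t+1)\le\eta(t)\le M\ln(t+1)/(t+1)$ for all $t$, and $a>1$, then $r_{T+1}=\mathcal{O}(\ln(T)/T)$.
\end{enumerate}
\end{cor}

For the first band, Theorem~8 of \citet{WY} gives $\mathcal{O}(1/T^{2\alpha-1})$ when $\alpha>1/2$, and the authors note that they could not improve it. For the second, their Theorem~7 gives $\mathcal{O}(\ln^2(T)/T)$.

\section{Conclusion}\label{sec:5}

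The convergence theorem for the $1/t$-band follows, with its explicit constants, from the one-step estimate for SGD and a single telescoping sum. The same computation serves for every value of $\tau\mu m$ and includes the large initial steps. For wider bands satisfying \eqref{slow}, the noise term has the order of the upper boundary, however the step size moves inside the band.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Apply Assumption~\ref{as:1} to $x$ and $x^*$ in both orders. Since $\nabla f(x^*)=0$,
\[
2\langle\nabla f(x),x-x^*\rangle\ge2F(x)+\mu\|x-x^*\|^2,\qquad 2F(x)\ge\mu\|x-x^*\|^2 .
\]
Adding $\tau-1$ times the second inequality to the first gives
\[
2\langle\nabla f(x),x-x^*\rangle\ge2(2-\tau)F(x)+\tau\mu\|x-x^*\|^2 .
\]
By convexity of $\|\cdot\|^2$, the inequality $\|v\|^2\le2\|v-w\|^2+2\|w\|^2$ and Assumption~\ref{as:2},
\[
\E[\|g_t\|^2\mid\mathcal{F}_t]\le\E_\xi[\|\nabla f(x_t;\xi)\|^2]\le4L_fF(x_t)+2\sigma^2 .
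\]
Insert the last two bounds into the following consequence of \eqref{sgd}:
\[
\E[\|x_{t+1}-x^*\|^2\mid\mathcal{F}_t]=\|x_t-x^*\|^2-2\eta(t)\langle\nabla f(x_t),x_t-x^*\rangle+\eta(t)^2\,\E[\|g_t\|^2\mid\mathcal{F}_t].
\]
Taking expectations gives \eqref{step}.

All these expectations are finite, by induction on $t$. Indeed, Jensen's inequality and Assumption~\ref{as:2} give $\|\nabla f(x)\|^2\le2L_fF(x)$. Together with $F(x)\le\|\nabla f(x)\|\,\|x-x^*\|$, this shows $F(x)\le2L_f\|x-x^*\|^2$.
\end{proof}

\section*{Appendix B.}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By $1+y\le e^y$ and $(A)$,
\begin{equation}\label{weight}
(1+1/t)^a\le e^{a/t}\le e^{\tau\mu\eta(t)} .
\end{equation}
Hence $(t+1)^a(1-\tau\mu\eta(t))\le(t+1)^ae^{-\tau\mu\eta(t)}\le t^a$. Multiplying \eqref{step} by $(t+1)^a$ and using $r_t\ge0$ and $(B)$, we get
\begin{equation}\label{tele}
(t+1)^ar_{t+1}-t^ar_t\le2\sigma^2M^2\,\frac{(t+1)^a}{t^2}+(t+1)^a\chi(t)F_t .
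\end{equation}
For $t\ge2$, the number $u=t^2/(t+1)$ lies in $[t-1,t]$. It satisfies $1/u-1/t=1/t^2$ and $t+1=(1+1/t)^2u\le\frac94u$. Therefore
\begin{equation}\label{noise}
\frac{(t+1)^a}{t^2}=\int_u^t\frac{(t+1)^a}{s^2}\,ds\le\Big(\frac94\Big)^a\int_{t-1}^ts^{a-2}\,ds .
\end{equation}
For $t=1$, the left side of \eqref{noise} is $2^a\le(9/4)^a$.

Now sum \eqref{tele} over $1\le t\le T$. The left side telescopes to $(T+1)^ar_{T+1}-r_1$. Since $\chi(t)\le0$ for $t>n_0$, the right side is at most
\[
2\sigma^2M^2\Big(\frac94\Big)^a\Big(1+\int_1^Ts^{a-2}\,ds\Big)+n_0(n_0+1)^a\chi_{n_0}f_{n_0}.
\]
This proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Multiplying \eqref{weight} over $1\le t\le n_0$ shows that $\Delta\le\Delta^0_{n_0}$. Also $9/4<e$. For $a=1$, the integral in \eqref{main} is $\ln T$. Otherwise,
\[
1+\int_1^{T}s^{a-2}\,ds\le1+\int_1^{T+1}s^{a-2}\,ds=\frac{(T+1)^{a-1}+a-2}{a-1}.\qedhere
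\]
\end{proof}

\section*{Appendix C.}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Assumption~\ref{as:1} and the bound $\|\nabla f(x)\|^2\le2L_fF(x)$ from Appendix~A give
\[
F(x)\le\langle\nabla f(x),x-x^*\rangle-\frac\mu2\|x-x^*\|^2\le\frac{\|\nabla f(x)\|^2}{2\mu}\le\frac{L_f}{\mu}F(x).
\]
Thus $\mu\le L_f$, and so $\tau\mu\eta(t)\le\tau(2-\tau)/2<1$ for $t>n_0$.

Let $K=2\sigma^2mM/(a-\alpha)$. We use \eqref{slow}, then $\delta_1(t)\le\eta(t)/m$, then $M\delta_2(t)\ge\eta(t)$:
\begin{align*}
K\delta_2(t+1)-(1-\tau\mu\eta(t))K\delta_2(t)
&\ge K\delta_2(t)\big(\tau\mu\eta(t)-\alpha\delta_1(t)\big)\\
&\ge K\delta_2(t)\,\frac{a-\alpha}{m}\,\eta(t)\ \ge\ 2\sigma^2\eta(t)^2 .
\end{align*}
Put $z_t=r_t-K\delta_2(t)$. For $t>n_0$, this inequality and \eqref{step} give $z_{t+1}\le(1-\tau\mu\eta(t))z_t$. The factors are positive and $z_{n_0+1}\le r_{n_0+1}$, so
\[
z_{T+1}\le r_{n_0+1}\prod_{t=n_0+1}^T(1-\tau\mu\eta(t))\le r_{n_0+1}\exp\Big(-\tau\mu\sum_{t=n_0+1}^T\eta(t)\Big).\qedhere
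\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
In both parts $\eta(t)\to0$, so $n_0$ is finite. In both parts we also have $\eta(t)\ge m/(t+1)$, so $e^{-\tau\mu\eta(t)}\le((t+1)/(t+2))^a$. The exponential in Theorem~\ref{thm:2} is therefore at most $((n_0+2)/(T+2))^a$.

In part 1, condition \eqref{slow} holds because $(1+1/t)^{-\alpha}\ge e^{-\alpha/t}\ge1-\alpha/t$. In part 2, it holds with $\alpha=1$ because $\delta_2(t+1)/\delta_2(t)\ge(t+1)/(t+2)\ge1-1/(t+1)$. Theorem~\ref{thm:2} now gives both upper bounds.

For sharpness in part 1, take $d=b=1$ and $\eta(t)=M/t^\alpha$. Let $f(x;\xi)=\mu x^2/2+\sigma\xi x$, where $\sigma>0$ and $\xi$ is uniform on $\{-1,1\}$. The assumptions hold with $L_f=\mu$, and
\[
r_{t+1}=(1-\mu\eta(t))^2r_t+\sigma^2\eta(t)^2 .
\]
If $r_t\ge\sigma^2\eta(t)/(2\mu)$, then
\[
r_{t+1}\ge(1-2\mu\eta(t))\frac{\sigma^2\eta(t)}{2\mu}+\sigma^2\eta(t)^2=\frac{\sigma^2\eta(t)}{2\mu}\ge\frac{\sigma^2\eta(t+1)}{2\mu}.
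\]
Starting from $x_1^2\ge\sigma^2M/(2\mu)$, we obtain $r_t\ge\sigma^2M/(2\mu t^\alpha)$ for all $t$.
\end{proof}

\end{document}
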